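# The Exact Price of Asymmetric Information: Coding Sets with Correlated Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder must describe a set $S\subseteq[N]$ in one message to a decoder, which alone knows the prior $\sigma$. If $\sigma(S)\ge 2^{-k}$, a random hash of about $k$ bits determines $S$, but no efficient way to invert it is known. Andoni, Ghaderi, Hsu, Rubenstein and Weinstein gave an efficient $O(\log\log N)$-competitive scheme for independent items. They asked what is possible for correlated priors, such as graphical models.

We determine the optimal message length, including its leading constant, for decoders that access an arbitrary prior through its conditional marginals. Let $K$ be the number of bits needed without a prior. For $\lg^4N\le k\le K$, the answer is
$$k\,\ln(eK/k).$$
One linear encoder attains this length, up to a factor $1+\varepsilon$, for all priors, with polynomial-time decoding. Below it, every encoder with small error forces the decoder to make $2^{\Omega(k)}$ queries, even if the answers are exact. For sets carrying at least one bit per item, the competitive ratio is at most about $\ln\lg N$.

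A growing loss also occurs for explicit priors. If syndrome decoding is exponentially hard, efficient linear schemes can lose a factor $\Omega(\log N/\log\log N)$ already for graphical models on forests.

## 1 Introduction

In the asymmetric coding problem of [AGH+17], a weak device holds a set $S\subseteq[N]$ and reports it to a server. The server has a statistical model $\sigma$ of which sets occur. The device does not have the model, and there is no channel from the server back to the device. We want a message whose length is comparable to $\lg(1/\sigma(S))$, and a decoder that runs in time $\mathrm{poly}(N)$.

The scheme of [AGH+17] assumes independent items. Much of the value of a model, however, lies in correlations. For example, items may travel in groups that only the server knows about. The encoder is then ignorant of the structure of the prior as well as its parameters.

When both parties know $\sigma$, it is enough to be able to compute conditional marginals: arithmetic coding then uses $\lg(1/\sigma(S))+O(1)$ bits. We ask what this ability is worth when only the decoder has it. We show that it still suffices for efficient compression, and we find exactly how much longer the message must be.

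### 1.1 Relation to Problems in Prior Literature

Without a time bound on the decoder, asymmetry costs almost nothing. This follows from random binning [SW73]; see [AGH+17, Section 2]. Bauwens and Zimand [BZ23] obtain a polynomial-time universal encoder without shared randomness, but their decoder is not efficient.

Efficient decoders are known for restricted side information. Besides [AGH+17], Cheng and Li [CL21] treat a decoder that knows disjoint regions and a bound on the number of items in each, with ratio $O((\log\log N)^2)$. Liu, Xu, Yang and Zhou [LXYZ26] give nearly optimal linear sketches for sparse sets, and a version where the decoder knows a region containing most of the set. Polar codes handle hidden Markov sources [GNS19], where the dependence runs along an order known to the encoder. Samoilenko [Sam26] experiments with a hashing sender and a language-model receiver. We know of no earlier competitive scheme even for models on a tree that is unknown to the encoder.

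In the symmetric setting, Trevisan, Vadhan and Zuckerman [TVZ05] compress witness sets of self-reducible relations, and Wee [Wee04] proves oracle lower bounds for samplable sources. The oracle we use is the one studied for parallel sampling by Anari, Gao and Rubinstein [AGR24]. It makes symmetric compression easy, so our lower bound is due to asymmetry.

### 1.2 Formal Problem Setup

We identify a set with its indicator $x\in\{0,1\}^N$. We write $\lg=\log_2$, and $h$ for binary entropy. Both parties know a size bound $s\in[N]$, where $s=N$ means no restriction. Put
$$p=\min\{s/N,\,1/2\},\qquad K=N\,h(p).$$
Up to $O(\lg N)$, this is the number of bits needed to specify an arbitrary set of size at most $s$. Both parties also know an integer budget $k$ with
$$\lg^4N\le k\le K.$$
Throughout, $\varepsilon\in(0,1)$ is fixed, $N$ is sufficiently large, and $o(1)$ terms are uniform in $s$ and $k$.

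A scheme has an encoder, which maps $x$ to $m$ bits without access to $\sigma$, and a decoder. They share random bits. The scheme is *linear* if the message is $Cx$ for a random matrix $C$ over $\mathbb F_2$.

**Definition 1.1.** A scheme has *pointwise error* $\delta$ if, for every prior $\sigma$ and every $x$ with $|x|\le s$ and $\sigma(x)\ge2^{-k}$, it recovers $x$ with probability at least $1-\delta$. It has *average error* $\delta$ if, for every $\sigma$ supported on at most $2^k$ sets of size at most $s$, it recovers $x\sim\sigma$ with probability at least $1-\delta$.

The pointwise notion is the analogue, for general priors, of Huffman-asymmetric coding in [AGH+17].

A *subcube* is a subset of $\{0,1\}^N$ obtained by fixing some coordinates. A *counting query* names a subcube $T$ and receives $\sigma(T)$ exactly. Two such queries give a conditional marginal, and $N+1$ give a conditional sample. Our lower bound allows counting queries. Our algorithm needs only the following weaker access.

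**Definition 1.2.** A *predictor* $P$ takes a partial assignment and an unassigned coordinate, and returns a rational distribution on $\{0,1\}$. Its cost on $x$ in the order $\pi$ is
$$\mathrm{cost}_\pi(P,x)=\sum_{u=0}^{N-1}\lg\frac1{P\big(x_{\pi(u+1)}\mid x_{\pi(1)},\dots,x_{\pi(u)}\big)+1/N}.$$

The predictions need not be consistent with any joint distribution. If they are within $1/N$ of the conditional marginals of $\sigma$, the chain rule gives $\mathrm{cost}_\pi(P,x)\le\lg(1/\sigma(x))$ for every $\pi$.

### 1.3 Our Results

Our main result is a pair of matching bounds.

**Theorem 1.3 (Main, upper bound; see Section 3).** *There is a linear scheme with*
$$m\le(1+\varepsilon)\,k\ln(eK/k)$$
*whose decoder calls a predictor at most $N^2$ times and runs in time $N^{O(1/\varepsilon^3)}$. Its shared randomness includes a uniform permutation $\pi$. For every predictor $P$ and every $x$ with $|x|\le s$,*
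$$\Pr[\mathrm{cost}_\pi(P,x)\le k\text{ and decoding fails}]\le1/N.$$
*In particular, given conditional marginals of $\sigma$ to within $1/N$, it has pointwise error $1/N$.*

**Theorem 1.4 (Main, lower bound; see Section 4).** *Suppose a scheme has pointwise or average error $\delta$, and its decoder accesses $\sigma$ through at most $2^{\varepsilon^2k/200}$ adaptive counting queries. Then*
$$m\ge(1-\delta-\varepsilon)\,k\ln(eK/k).$$
*The encoder may be nonlinear, and both parties may have unlimited computation.*

For example, a prior that saves half of the $K$ bits in the symmetric setting allows a message of length $0.847K$ here. A prior that saves 99% allows $0.056K$. Neither constant can be improved.

Since $K\le s\lg(eN/s)$, Theorem 1.3 extends the doubly logarithmic ratio of [AGH+17] to all priors with tractable inference.

**Corollary 1.5.** *If $k\ge s$, one linear encoder is $(1+\varepsilon)(1+\ln\lg(eN/s))$-competitive, with polynomial-time decoding, for every prior whose conditional marginals can be estimated to within $1/N$ in polynomial time.*

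This includes graphical models of treewidth $O(\log N)$ on a graph unknown to the encoder, determinantal processes, and uniform perfect matchings of a bipartite graph [JSV04]. A randomized estimator becomes a predictor once its coins are fixed.

Theorem 1.4 concerns oracle access. Our last theorem shows that a full description of the prior does not restore a constant ratio.

**Theorem 1.6 (Forests; see Section 5).** *Assume that syndrome decoding is exponentially hard (Assumption 5.1). Let $s=N$ and $k\le N^{1/10}$. Suppose a polynomial-time linear scheme recovers $x\sim\sigma$ with probability $0.9$ for every explicitly given forest-structured model $\sigma$ of entropy at most $k$. Then $m=\Omega(k\lg N/\lg k)$.*

For $k=\mathrm{polylog}\,N$, this is within a factor $O(\log\log N)$ of Theorem 1.3.

Finally, the freedom to condition in any order is essential. With marginals in one fixed order, as an autoregressive model supplies, almost all $K$ bits must be sent in the worst case (Appendix A).

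### 1.4 Technical Overview of Theorems 1.3 and 1.4

Reveal the coordinates of $x$ in random order. The predictor's total loss is at most $k$, and each step tests it on a random unseen coordinate. Hence the *average* of its first $t$ states has loss about $k/t$, or less, per unseen coordinate. The encoder knows this bound without knowing anything about the predictor. It can also ignore the prior and pay $K/N$ per coordinate. The total is
$$\int_0^N\min\{K/N,\;k/t\}\,dt=k\ln(eK/k).$$
The averaging step is the online-to-batch conversion of learning theory [Lit89, CCG04]. Conditioning on random coordinates to weaken correlations is also familiar [RT12, AGR24].

For the lower bound, fix $x$ outside a set $A$ of coordinates, and hide $x_A$ among about $2^k$ random alternatives. We show that the message must then be informative about *parts of $A$ taken separately*. If $A$ is cut into $t$ parts, the message carries about $k/t$ bits on one of them, conditioned only on the coordinates outside $A$. We delete that part and repeat with a new prior. The encoder is the same for all these priors, so the contributions add by the chain rule. Shrinking $A$ from $K$ bits to $k$ bits takes about $t\ln(K/k)$ steps, and the remainder costs $k$ more bits. This accounting resembles the area theorem of coding theory [AKtB04].

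The main difficulty is that exact answers to many large queries might combine to isolate $x$. To prevent this, we add a light padding to the prior. We show that a small change in the padding weights imitates the presence of $x$ on all the queries at once, unless the message is informative about the parts. The padding is built from maximum-volume bases [AK04] and an Occam argument [BEHW87].

### 1.5 Discussion and Open Problems

Correlation is what causes the logarithm: for product priors, ratio $1+\varepsilon$ is possible (Section 2). The sharp constant is established in the oracle model. Our bound for explicit priors is conditional, is restricted to linear schemes, and is not tight.

**Open questions.**

- Can the decoder run in time $\mathrm{poly}(N,1/\varepsilon)$? The exponent comes only from Lemma 2.1.
- What is the optimal ratio for forests when $k=\Theta(N)$? Can nonlinear encoders evade Theorem 1.6?
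- How does the optimal length fall when the decoder may send a few bits back?

## 2 A Basic Scheme: Product Priors

Let $\Lambda=\lceil\lg(N+2)\rceil$, and fix $\gamma\le1/10$ with $1/\gamma$ an integer. A *product prediction* on $W\subseteq[N]$ is a family $q=(q_i)_{i\in W}$ of distributions on $\{0,1\}$, with all probabilities at least $2^{-\Lambda}$. Its *loss* on $x$ is $\sum_{i\in W}\lg(1/q_i(x_i))$.

We use the standard device of random blocks that are small enough to search exhaustively; compare [GS16]. We also use BCH syndromes [DORS08]: $\beta\Lambda$ linear measurements suffice to recover any vector of weight at most $\beta$ in polynomial time.

**Lemma 2.1.** *For every $W$ and $b\le2N$, there is a random binary matrix $C$ with $(1+O(\gamma))b+O(\Lambda^3/\gamma^4)$ rows that has the following property. For each $x\in\{0,1\}^W$ and each product prediction $q$ with loss at most $b$ on $x$, one can recover $x$ from $(C,Cx,q)$ in time $N^{O(1/\gamma^3)}$, with probability at least $1-N^{-3}$.*

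*Proof.* Put $\lambda=\Lambda/\gamma^3$, $\beta=160\Lambda^2/\gamma^4$ and $b_r=\gamma^rb$. There is one round for each $r\ge0$ with $b_r>\beta$. In round $r$, hash the coordinates independently and uniformly into $\lceil b_r/\lambda\rceil$ buckets. Send $(1+2\gamma)\lambda+8\Lambda$ uniformly random parities of each bucket. After the last round, append a BCH syndrome for weight $\beta$. Round $r$ uses $(1+O(\gamma))b_r$ bits, so the total length is as claimed.

Initially all coordinates are unresolved. In each round and each bucket, the decoder lists the assignments to the unresolved coordinates that have loss at most $(1+2\gamma)\lambda$. If one of them, together with the resolved values, matches the parities, the decoder adopts it and marks those coordinates resolved.

The list has at most $2^{(1+2\gamma)\lambda}$ members, since their probabilities sum to at most one. The same holds for prefixes of each length, so depth-first search generates the list in time $N^{O(1/\gamma^3)}$. Some wrong member matches with probability at most $N^{-8}$, and there are $O(N)$ buckets in all.

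We claim that the unresolved loss before round $r$ is at most $b_r$. Suppose this holds for $r$, and let $\ell_i\in[0,\Lambda]$ be the losses of the unresolved coordinates. The unresolved loss $Z$ in a bucket has mean at most $\lambda$ and variance at most $\Lambda\lambda$. The bucket stays unresolved only if $Z>(1+2\gamma)\lambda$, and in that case
$$Z\le f(Z):=\tfrac2\gamma\,\big(Z-(1+\gamma)\lambda\big)_+ .$$
Using $(y-a)_+\le y^2/(4a)$ with $y=Z-\mathbb EZ$ and $a=\gamma\lambda$, we get
$$\mathbb Ef(Z)\le\frac2\gamma\cdot\frac{\Lambda\lambda}{4\gamma\lambda}=\frac{\gamma\lambda}2.$$
So the sum $F$ of $f(Z)$ over the buckets has mean at most $\frac34\gamma b_r$. Moving coordinate $i$ to another bucket changes $F$ by at most $2\ell_i/\gamma$, and $\sum_i\ell_i^2\le\Lambda b_r$. McDiarmid's inequality gives
$$\Pr[F>\gamma b_r]\le\exp\big(-\gamma^4b_r/(32\Lambda)\big)\le N^{-5}.$$
This proves the claim, except with probability $O(N^{-5}\lg N)$.

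After the last round, the unresolved loss is at most $\beta$. Guess the likelier value of each unresolved coordinate. Every wrong guess accounts for at least one unit of loss, so the BCH syndrome corrects all of them. ∎

## 3 Main Result: A Scheme of Length $k\ln(eK/k)$

We prove Theorem 1.3, taking $\gamma=\Theta(\varepsilon)$ sufficiently small.

### 3.1 One level: predicting a random window

Define
$$t_0=\lceil Nk/K\rceil,\qquad t_j=\min\{N,\lceil(1+\gamma)t_{j-1}\rceil\},$$
and let $J$ be the first index with $t_J=N$. The permutation $\pi$ defines the windows
$$W_0=\pi([t_0]),\qquad W_j=\pi([t_j]\setminus[t_{j-1}]).$$
Since $t_0\ge k$, for $j\ge1$ we have
$$\frac{|W_j|}{t_{j-1}}\le\gamma+\frac1k,\qquad\text{and also}\qquad J\le1+\frac{1+\gamma}{\gamma}\ln\frac Kk.\tag{1}$$

Fix $x$ and $P$. For $0\le u<N$ and $i\notin\pi([u])$, define the smoothed prediction
$$q^{(u)}_i(a)=\frac{P(x_i=a\mid x_{\pi(1)},\dots,x_{\pi(u)})+1/N}{1+2/N}.$$
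All these probabilities are at least $1/(N+2)$. On $W_0$, let $\bar q^{\,0}$ give each coordinate probability $p$ of being one. On $W_j$, for $j\ge1$, put
$$\bar q^{\,j}_i=\frac1{t_{j-1}}\sum_{u<t_{j-1}}q_i^{(u)}.$$
The decoder can compute $\bar q^{\,j}$ from the values of $x$ on the earlier windows.

**Lemma 3.1.** *Let $|x|\le s$. Except with probability $2N^{-3}$ over $\pi$, the following hold.*

1. *The loss of $\bar q^{\,0}$ on $W_0$ is at most $(1+2\gamma)k$.*
2. *If $\mathrm{cost}_\pi(P,x)\le k$, then for every $j\ge1$ the loss of $\bar q^{\,j}$ on $W_j$ is at most $(1+3\gamma)\gamma k$.*

*Proof.* Let $\Delta=5\Lambda^2/\gamma=o(k)$. If $Y\in[0,\Lambda]$ has mean $D$, convexity gives, for every real $a$,
$$\mathbb E\,e^{aY/\Lambda}\le\exp\big((e^a-1)D/\Lambda\big).\tag{2}$$
Sampling without replacement does not increase the exponential moments of a sum [Hoe63, Theorem 4]. Taking $a=\gamma$ and using $e^\gamma-1\le\gamma(1+\gamma)$, we obtain:

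> $(*)$ From a population in $[0,\Lambda]$ with mean $D$, a uniform subset of size $n$ has sum at most $(1+\gamma)nD+\Delta$, except with probability $N^{-5}$.

The Bernoulli$(p)$ prediction has loss at most $K$ on all of $x$, because $|x|\le s$. By $(*)$, its loss on $W_0$ is at most $(1+\gamma)(k+1)+\Delta$. This proves the first part.

For the second part, let $\ell^{(u)}_i=\lg(1/q^{(u)}_i(x_i))$. Let $D_u$ be its average over $i\notin\pi([u])$, and let $Y_u=\ell^{(u)}_{\pi(u+1)}$. Then
$$\sum_uY_u=\mathrm{cost}_\pi(P,x)+N\lg(1+2/N)\le\mathrm{cost}_\pi(P,x)+3.$$
Given $\pi(1),\dots,\pi(u)$, the mean of $Y_u$ is $D_u$. Applying (2) successively with $a=-\gamma$ shows that
$$\mathbb E\exp\Big(\frac1\Lambda\sum_u\big((1-e^{-\gamma})D_u-\gamma Y_u\big)\Big)\le1.$$
Since $\gamma/(1-e^{-\gamma})\le1+\gamma$, Markov's inequality gives, except with probability $N^{-5}$,
$$\sum_uD_u\le(1+\gamma)\big(\mathrm{cost}_\pi(P,x)+3+\Delta\big).\tag{3}$$

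Now take $j\ge1$ and $u<t_{j-1}$. Given $\pi(1),\dots,\pi(u)$, the window $W_j$ is a uniform subset of the remaining coordinates. By $(*)$ and a union bound over at most $N^2$ pairs $(j,u)$,
$$\sum_{i\in W_j}\ell_i^{(u)}\le(1+\gamma)|W_j|D_u+\Delta\tag{4}$$
holds for all of them, except with probability $N^{-3}$.

By convexity of $-\lg$, the loss of $\bar q^{\,j}$ is at most the average of the left side of (4) over $u<t_{j-1}$. When the cost is at most $k$, (1) and (3) bound this average by
$$(1+\gamma)^2(\gamma+1/k)(k+3+\Delta)+\Delta\le(1+3\gamma)\gamma k.\qquad∎$$

### 3.2 Description and Analysis of the Scheme

Let $C_0,\dots,C_J$ be independent matrices from Lemma 2.1 for the windows $W_0,\dots,W_J$. Use budget $(1+2\gamma)k$ for $C_0$, and $(1+3\gamma)\gamma k$ for the others.

**Algorithm 1 (Enc).** Send $(C_0x_{W_0},\dots,C_Jx_{W_J})$.

**Algorithm 2 (Dec).** For $j=0,\dots,J$:

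1. Compute $\bar q^{\,j}$ from the windows already decoded.
2. Recover $x_{W_j}$ from $C_jx_{W_j}$ and $\bar q^{\,j}$ by Lemma 2.1.

*Proof of Theorem 1.3.* The encoder is linear. By (1) and $\Lambda^3=o(k)$, its length is
$$(1+O(\gamma))(k+J\gamma k)+O\big((J+1)\Lambda^3/\gamma^4\big)\le(1+O(\gamma))\,k\ln(eK/k).$$
The decoder calls $P$ at most once for each pair $(u,i)$.

Fix $\pi$ for which the cost is at most $k$ and the conclusions of Lemma 3.1 hold. The predictions $\bar q^{\,j}$, defined from the true $x$, are now fixed and meet their budgets. So all $J+1$ applications of Lemma 2.1 to these predictions succeed, except with probability $(J+1)N^{-3}$. By induction on $j$, the decoder uses exactly these predictions. The total error is at most $(J+3)N^{-3}\le1/N$. ∎

**Remark 3.2.** The same asymptotic length gives average error $2/N$. Run the scheme with budget $\min\{K,k+\lceil\lg N\rceil\}$. A prior with at most $2^k$ atoms puts mass at most $1/N$ on atoms lighter than $2^{-k}/N$. If the budget is $K$, then $W_0=[N]$ and the prior is not needed.

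## 4 Lower Bound for Arbitrary Encoders

We prove Theorem 1.4. In this section,
$$\gamma=\varepsilon/3,\qquad t=\lceil4/\gamma\rceil,\qquad Q=\lfloor2^{\gamma k/(4t)}\rfloor.$$
The decoder makes at most $Q-2$ queries.

### 4.1 Uniform symbols and simulating sets

We first restrict to a product family of small sets. Let $v=\lceil\lg N\rceil$, $B=\lceil v/p\rceil$ and $n=\lfloor N/B\rfloor$. Let $\Omega$ consist of the strings of length $B$ and weight $v$, and put $w=\lg|\Omega|$. We view $\Omega^n$ as a subset of $\{0,1\}^N$ by concatenating and appending zeros. Its members have weight $nv\le s$. Moreover,
$$w=O(\lg^2N)=o(k),\qquad nw\ge(1-o(1))K.\tag{5}$$
For the second bound, use $\binom Bv\ge2^{Bh(v/B)}/\sqrt{8v}$ and $Bh(v/B)\ge vh(p)/p\ge2v$. These give $w\ge(1-o(1))vh(p)/p$. Also $Np\ge K/\lg(eN)\gg v$, so $n=(1-o(1))Np/v$.

For a tuple $\mathbf T=(T_1,\dots,T_Q)$ of subcubes, let $\phi_{\mathbf T}(z)\in\{0,1\}^Q$ record which of them contain $z$. Say that a set $U$ *simulates* $z$ for $\mathbf T$ if
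$$\phi_{\mathbf T}(z)=\sum_{u\in U}c_u\,\phi_{\mathbf T}(u)$$
for some rational vector $c$ with $\|c\|_1\le Q$.

**Lemma 4.1.** *Let $Z\subseteq\{0,1\}^{N'}$ be nonempty, where $N'\le N$, and let $b\ge0$ be an integer. There is $U\subseteq Z$ with $|U|\le2^b$ that, for every $\mathbf T$, simulates all but a $2NQ/2^b$ fraction of $Z$.*

*Proof.* A *hypothesis* consists of a tuple $\mathbf T$ and points $u_1,\dots,u_Q\in Z$. It *covers* $z$ if $\phi_{\mathbf T}(z)$ is a combination of the $\phi_{\mathbf T}(u_i)$ with rational coefficients in $[-1,1]$. There are at most $3^{NQ}2^{NQ}$ hypotheses.

Draw $2^b$ independent uniform points of $Z$. A hypothesis that misses more than a $2NQ/2^b$ fraction of $Z$ covers all the draws with probability at most $e^{-2NQ}$. Since $6<e^2$, there is an outcome $U$ that no such hypothesis covers entirely.

Given $\mathbf T$, choose among the vectors $\phi_{\mathbf T}(U)$ a basis of their span with maximum volume. It has at most $Q$ members. By Cramer's rule, every vector of $\phi_{\mathbf T}(U)$ has rational coordinates in $[-1,1]$ in this basis. Pad the basis to $Q$ points from $U$, allowing repeats. The resulting hypothesis covers $U$, and hence all but a $2NQ/2^b$ fraction of $Z$. Every covered point is simulated. ∎

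### 4.2 The message must be informative about parts

Let $X$ be uniform in $\Omega^n$. Let $\omega$ denote all the coins of the scheme, and let $Y$ be the encoding of $X$. Subscripts on $X$ now refer to symbols, indexed by $[n]$.

**Lemma 4.2.** *Let $A\subseteq[n]$ satisfy $|A|w\ge(1-\gamma/2)k$. Let $R_1,\dots,R_r$ partition $A$ into $r\le t$ nonempty parts. Then*
$$\sum_{l=1}^rI(X_{R_l};Y\mid X_{A^c},\omega)\ge(1-\delta-2\gamma)k.$$

*Proof.* We let the decoder query an unnormalized measure. It normalizes by first querying the whole cube. We also make it ask exactly $Q$ queries, the last being the singleton of its output. Its behavior is extended arbitrarily, subject to these rules, to all sequences of answers.

**The prior.** For each $l$ and each $0\le b\le k$, take $U_{l,b}\subseteq\Omega^{R_l}$ from Lemma 4.1. Define the padding set
$$U=\bigcup_{b_1+\dots+b_r\le(1-\gamma)k}U_{1,b_1}\times\dots\times U_{r,b_r}\ \subseteq\ \Omega^A.$$
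Then $|U|\le(k+1)^t2^{(1-\gamma)k}$. In particular, $\Pr[X_A\in U]=o(1)$.

For $z\in\Omega^A$, let $\bar z$ be its extension by $X_{A^c}$. Put $M=2^{k-1}$ and $\theta=\lceil2^{\gamma k/2}\rceil$. Independently of each other and of $(X,\omega)$, draw:

- decoys $Z_2,\dots,Z_M$, uniform in $\Omega^A$;
- weights $g_u\in\frac1D\mathbb Z$ for $u\in U$, with $\Pr[g_u=a]\propto\exp(-|a-k\theta|/\theta)$.

The positive integer $D$ is chosen below. Writing $[z]$ for a unit mass at $z$, set
$$\mu_0^g=\sum_{a=2}^M[\bar Z_a]+\sum_{u\in U}g_u[\bar u],\qquad\mu_1^g=\mu_0^g+[X].$$
In the *real run*, the decoder gets the message $Y$ and the oracle $\mu_1^g$. In the *null run*, it gets the same message and the oracle $\mu_0^g$.

**The real run succeeds.** Each $g_u$ lies outside $[0,2k\theta]$ with probability at most $e^{-k}$. So all the weights lie in this range with probability $1-o(1)$, and then their total is at most $2k\theta|U|=o(M)$.

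In that case, normalizing $\mu_1^g$ gives a prior $\sigma$ with at most $2^k$ atoms and with $\sigma(X)\ge2^{-k}$. Given $g$ and the multiset $\{X,\bar Z_2,\dots,\bar Z_M\}$, the point $X$ is a uniform member of that multiset. Its conditional law is therefore within total variation distance $o(1)$ of $\sigma$. All of this is independent of $\omega$. Under either notion of error,
$$\Pr[\text{the real run does not output }X]\le\delta+o(1).\tag{6}$$

**The padding can imitate $X$.** Let $\mathbf T$ be the tuple of queries in the null run. Let $\mathbf T^l$ keep only their constraints on the bits in $R_l$. For $z\in\Omega^{R_l}$, let $\beta_l(z)$ be the least $b\le k$ such that $U_{l,b}$ simulates $z$ for $\mathbf T^l$. If there is no such $b$, put $\beta_l(z)=k$. Let $\mathcal E$ be the event
$$\sum_l\beta_l(X_{R_l})\le(1-\gamma)k.$$
We will show that
$$\Pr[\mathcal E]\le\delta+o(1).\tag{7}$$

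Membership in a subcube factors over $R_1,\dots,R_r$ and the remaining bits. On $\mathcal E$, each $X_{R_l}$ is simulated by a set $U_{l,b_l}$, and the product of these sets lies in $U$. Multiply the $r$ identities coordinatewise, together with the factor for the remaining bits. This gives
$$\phi_{\mathbf T}(X)=\sum_{u\in U}c_u\,\phi_{\mathbf T}(\bar u),\qquad\|c\|_1\le Q^r\le2^{\gamma k/4}.\tag{8}$$
Whether $\mathcal E$ holds depends only on the pair $(\mathbf T,X)$. For each of the finitely many pairs satisfying it, fix one rational vector $c(\mathbf T,X)$ as in (8). Let $D$ be a common denominator of all these vectors.

Now fix $\omega$, the decoys, and $X$ with $X_A\notin U$. Only $g$ remains random. For each $g$ satisfying $\mathcal E$, let $\mathbf T$ be its null queries and put
$$g'=g-c(\mathbf T,X).$$
This map has four properties.

1. *The real run with $g'$ has the same transcript as the null run with $g$.* By (8), $\mu_1^{g'}(T_q)=\mu_0^g(T_q)$ for every $q$. The claim follows by induction on $q$.
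2. *The map is injective.* The real run with $g'$ determines $\mathbf T$, hence $c$, hence $g$.
3. *The real run with $g'$ fails.* Otherwise $T_Q=\{X\}$. Since $X_A\notin U$, the last coordinate of (8) would read $1=0$.
4. *The map nearly preserves probability.* Indeed, $\Pr[g']\ge e^{-\|c\|_1/\theta}\Pr[g]\ge(1-o(1))\Pr[g]$.

So the real run fails with probability at least $(1-o(1))\Pr[\mathcal E\text{ and }X_A\notin U]$. Together with (6), this proves (7).

**From imitation to information.** The null queries are a function of
$$V=(\omega,\,Y,\,X_{A^c},\,Z_2,\dots,Z_M,\,g).$$
Fix $V$, so that each $\beta_l$ is a fixed function. For uniform $z\in\Omega^{R_l}$ and $1\le b\le k$, Lemma 4.1 applied to $U_{l,b-1}$ gives $\Pr[\beta_l(z)=b]\le4NQ\,2^{-b}$. The same bound is trivial for $b=0$. Hence
$$\mathbb E_z\,2^{\beta_l(z)}\le4NQ(k+1).$$
We use the standard inequality $\mathbb E_{\nu'}f\le D_{\rm KL}(\nu'\|\nu)+\lg\mathbb E_\nu2^f$. Take $\nu$ uniform, and let $\nu'$ be the law of $X_{R_l}$ given $V$. Averaging over $V$,
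$$\mathbb E\,\beta_l(X_{R_l})\le I(X_{R_l};V)+\lg\big(4NQ(k+1)\big).$$
The decoys and weights are independent of $(X,\omega)$, and $X_{R_l}$ is independent of $(X_{A^c},\omega)$. Thus $I(X_{R_l};V)=I(X_{R_l};Y\mid X_{A^c},\omega)$. Summing over $l$ and using (7),
$$\sum_lI(X_{R_l};Y\mid X_{A^c},\omega)\ge(1-\delta-o(1))(1-\gamma)k-\gamma k/4-o(k).$$
For large $N$, this is at least $(1-\delta-2\gamma)k$. ∎

### 4.3 Summing over scales

*Proof of Theorem 1.4.* Put $\kappa=(1-\delta-2\gamma)k$, which we may assume is positive. Start with $A_0=[n]$.

While $|A_j|w\ge k$, split $A_j$ into $t$ nearly equal parts. Since $|A_j|\ge k/w\to\infty$, each part has size at most $|A_j|/(t-1)$. By Lemma 4.2, some part $S_j$ satisfies
$$I(X_{S_j};Y\mid X_{A_j^c},\omega)\ge\kappa/t.$$
Set $A_{j+1}=A_j\setminus S_j$.

Suppose the process stops at $A_J$. Each step lowers $\ln|A_j|$ by at most $1/(t-2)$, so $J\ge(t-2)\ln(nw/k)$. Also $|A_J|w\ge(1-\gamma/2)k$. This follows from $1/(t-1)\le\gamma/2$ if $J>0$, and from (5) if $J=0$. Lemma 4.2 with a single part now gives
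$$I(X_{A_J};Y\mid X_{A_J^c},\omega)\ge\kappa.$$

The encoder does not see the prior, so all these inequalities concern the same variables $(X,Y,\omega)$. Since $A_j^c=S_0\cup\dots\cup S_{j-1}$, the chain rule and (5) give
$$m\ge I(X;Y\mid\omega)\ge\kappa\Big(1+\frac Jt\Big)\ge\kappa(1-\gamma)\ln\frac{eK}k\ge(1-\delta-\varepsilon)\,k\ln\frac{eK}k.\qquad∎$$

## 5 Lower Bound for Forest-Structured Priors

A *bundle prior* is given by disjoint sets $Z_1,\dots,Z_r\subseteq[N]$ and a probability $\tau$. It includes each whole bundle $Z_j$ independently with probability $\tau$, and includes nothing else. This is a graphical model on a forest: join each bundle by a path of equality constraints. Its entropy is at most $rh(\tau)$. We prove Theorem 1.6 using only these priors.

**Assumption 5.1.** Let $G\in\mathbb F_2^{u^3\times u^4}$ be uniform, and let $e\in\mathbb F_2^{u^4}$ have independent Bernoulli$(u^{-2})$ entries. There is $c>0$ such that, for all large $u$, no circuit of size $2^{cu^2\lg u}$ recovers $e$ from $(G,Ge)$ with probability at least $1/2$.

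For comparison, information-set decoding [Pra62] takes time $2^{(1+o(1))u^2\lg u}$ on these instances.

The idea of the reduction is that, at some bundle size, any linear sketch acts on the bundles like a uniformly random matrix, apart from a few dimensions that can be guessed.

*Proof of Theorem 1.6.* Take the largest $u$ with $u^4h(u^{-2})\le k$, so that $k=\Theta(u^2\lg u)$. Put $r=u^4$, $d=u^3$ and $\tau=u^{-2}$. Since $d=k^{3/2-o(1)}\ge k\lg N$, we may assume $m\le d$. Let
$$\Gamma=101r^2d\le k^6,\qquad L=\lfloor\log_\Gamma N\rfloor=\Omega(\lg N/\lg k).$$

**Finding a scale.** Sample the scheme's coins, and hence its matrix $C$. Independently, order $[N]$ uniformly and choose $i$ uniformly from $\{0,\dots,L-1\}$. Let $P_0$ be the first $\Gamma^i$ coordinates. Let $P_1,\dots,P_r$ be the next $r$ groups, each of size $M=100rd\,\Gamma^i$. All of these lie among the first $\Gamma^{i+1}$ coordinates. Let $V_j$ be the span of the columns of $C$ in $P_j$, and let $V=V_0+\dots+V_r$.

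Among any $M+1$ columns, at most $m$ lie outside the span of the others. By symmetry, a given column of $P_0$ lies outside a given $V_j$ with probability at most $m/(M+1)$. A union bound gives $V_0\subseteq V_j$ for all $j$, with probability at least $0.99$.

The rank increases between positions $\Gamma^i$ and $\Gamma^{i+1}$, summed over $i$, total at most $m$. By Markov's inequality, $\dim V-\dim V_0\le100m/L$ with probability at least $0.99$. Abort unless both events hold.

**Embedding the instance.** Write $V=V_0\oplus V'$. Since $V_0\subseteq V_j\subseteq V$, we have $V_j=V_0\oplus(V_j\cap V')$. Fix a linear surjection $\Phi:\mathbb F_2^d\to V_0$.

Given $(G,Ge)$, choose independent uniform $a_j\in V_j\cap V'$ for $j\in[r]$. By Gaussian elimination, sample $Z_j$ uniformly among the subsets of $P_j$ with
$$C\mathbf 1_{Z_j}=\Phi G_j+a_j,$$
where $G_j$ is column $j$ of $G$. The right sides are independent and uniform in the spaces $V_j$. So the $Z_j$ are independent uniform subsets of the $P_j$, and are independent of $e$.

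Let $x=\sum_je_j\mathbf 1_{Z_j}$. Consider the ideal experiment that never aborts and always draws uniform subsets $Z_j\subseteq P_j$. There, the bundle prior is independent of the scheme's coins, and $x$ is a sample from it. So the decoder succeeds with probability at least $0.9$. Our experiment has the same law whenever it does not abort. Hence, with probability at least $0.88$, we do not abort and the decoder recovers $x$ from
$$Cx=\Phi(Ge)+\sum_je_ja_j.$$

We know the first term, and the second lies in $V'$. Run the decoder on each of the at most $2^{100m/L}$ possible messages. From each output, read a candidate $e'$ by checking which bundles it meets. Return a candidate with $Ge'=Ge$ and weight at most $2u^2$.

With probability $1-o(1)$, every bundle is nonempty, $e$ has weight at most $2u^2$, and no other vector of weight at most $2u^2$ has the same syndrome. The last statement holds because there are only $2^{O(u^2\lg u)}=2^{o(d)}$ such vectors. So we find $e$ with probability above $1/2$, in time $\mathrm{poly}(N)\,2^{100m/L}$. Since $\lg N=o(k)$, Assumption 5.1 forces $m/L=\Omega(k)$. ∎

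## References

- [AGH+17] A. Andoni, J. Ghaderi, D. Hsu, D. Rubenstein, O. Weinstein. Coding sets with asymmetric information. arXiv:1707.04875.
- [AGR24] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC 2024.
- [AK04] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC 2004.
- [AKtB04] A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. IEEE Trans. Inf. Theory, 2004.
- [BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. Inf. Process. Lett., 1987.
- [BZ23] B. Bauwens, M. Zimand. Universal almost optimal compression and Slepian–Wolf coding in probabilistic polynomial time. J. ACM, 2023.
- [CCG04] N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. IEEE Trans. Inf. Theory, 2004.
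- [CL21] K. Cheng, X. Li. Efficient document exchange and error correcting codes with asymmetric information. SODA 2021.
- [DORS08] Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors. SIAM J. Comput., 2008.
- [GNS19] V. Guruswami, P. Nakkiran, M. Sudan. Algorithmic polarization for hidden Markov models. ITCS 2019.
- [GS16] V. Guruswami, A. Smith. Optimal rate code constructions for computationally simple channels. J. ACM, 2016.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- [JSV04] M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. J. ACM, 2004.
- [Lit89] N. Littlestone. From on-line to batch learning. COLT 1989.
- [LXYZ26] T. Liu, R. Xu, T. Yang, K. Zhou. Linear set reconciliation with $O(d)$ additive redundancy. arXiv:2611.11409.
- [Pra62] E. Prange. The use of information sets in decoding cyclic codes. IRE Trans. Inf. Theory, 1962.
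- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
- [Sam26] M. Samoilenko. How far does a hash-only sender go? arXiv:2611.09848.
- [SW73] D. Slepian, J. Wolf. Noiseless coding of correlated information sources. IEEE Trans. Inf. Theory, 1973.
- [TVZ05] L. Trevisan, S. Vadhan, D. Zuckerman. Compression of samplable sources. Comput. Complexity, 2005.
- [Wee04] H. Wee. On pseudoentropy versus compressibility. CCC 2004.

## Appendix A: Marginals in a Fixed Order Do Not Suffice

A *prefix query* is a counting query whose fixed coordinates form an initial segment of $[N]$. Such queries are all that arithmetic coding needs.

**Claim A.1.** *If the decoder in Theorem 1.4 makes only prefix queries, then $m\ge(1-\delta-\varepsilon)K$.*

*Proof.* Use $\Omega,n,w,X,Y,\omega$ from Section 4. Put $\gamma=\varepsilon/4$ and $a=\lfloor\gamma k/w\rfloor$. Let $Q\le2^{\gamma^2k}$ be the number of queries.

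Fix an interval $A$ of $a$ symbols. Let $F'$ be an independent uniformly random function from $\Omega^A$ to strings of symbols on the positions after $A$. Let $F$ agree with $F'$, except that $F(X_A)=X_{>A}$. Let $\sigma$ be uniform on the strings $(X_{<A},z,F(z))$ for $z\in\Omega^A$. This prior has at most $2^k$ atoms, and the law of $X$ given $\sigma$ is $\sigma$. So the decoder outputs $X$ with probability at least $1-\delta$.

Replace $F$ by $F'$ in the oracle. The two runs agree until a query spells out $X_A$ on $A$. Hence, with probability at least $1-\delta$, the value $X_A$ appears in a query or in the output of the second run. That run produces at most $Q+1$ candidates, and it depends only on $(Y,X_{<A},\omega,F')$. Since $F'$ is independent of $(X,\omega)$, Fano's inequality for lists gives
$$I(X_A;Y\mid X_{<A},\omega)\ge(1-\delta)aw-\lg(2Q+2)\ge(1-\delta-2\gamma)aw.$$
Sum this over $\lfloor n/a\rfloor$ consecutive intervals. By the chain rule and (5),
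$$m\ge(1-\delta-2\gamma)(nw-\gamma k)\ge(1-\delta-\varepsilon)K$$
whenever $1-\delta-2\gamma>0$. Otherwise the claim is trivial. ∎
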